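# A Short Proof of the Risk Theorems for Learning-Augmented Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angelopoulos, Dürr and Melidi determine the robust algorithms with the best conditional value-at-risk (CVaR) for ski rental, one-max search and contract scheduling, by a separate case analysis for each problem. We derive all three results from one pointwise inequality. In each problem the outcome is monotone in the predicted quantity, so the CVaR is an ordinary expectation over a tail of the prediction, and this tail is the same for every algorithm. The proof uses no differentiation and needs fewer assumptions. We also prove corrected versions of their maximum-distance theorems for ski rental and one-max search.

## 1 Introduction

Learning-augmented algorithms receive a prediction about their input, and must profit from it without depending on it [11, 12]. The usual safeguard is *robustness*, a bound on the performance ratio that holds whatever the prediction. Infinitely many algorithms typically meet this bound. To select one, Angelopoulos, Dürr and Melidi [3] proposed two criteria from decision theory: the *distance* to an ideal algorithm, and the *risk* under a distributional prediction, measured by CVaR.

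CVaR is defined by an optimization over an auxiliary variable. The proofs in [3], which are the only ones we know of, solve this optimization anew for each problem. Each splits the domain of the variable into three ranges, which are then handled by differentiation or further subcases. This raises a question: *can the worst outcomes be identified once, before choosing an algorithm?*

**Three problems.** In *ski rental* [9], one decides when to replace renting by buying. In *one-max search* [7], one sells an asset at one of a sequence of prices. In *contract scheduling* [14], one runs longer and longer computations until interrupted. The predicted quantities are the horizon, the maximum price and the interruption time. In each case, the cost or guaranteed profit is a non-decreasing function of that quantity.

### 1.1 Contributions

The paper [3] does not single out one theorem. We take its main result to be the risk theorem for ski rental (its Theorem 3), with the counterparts for the other two problems (its Theorems 7 and 10). We also treat the two remaining theorems of its main text. All numbering and comments refer to the arXiv version, and our proofs use no result of [3].

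**Distance measures** Theorems 2 and 5 of [3] need amendment, and we do not claim them as printed. For ski rental, an exchange inequality gives an algorithm that is linear in the number of monotone pieces of an explicit rescaling of the weight function. An example shows that the rescaling is necessary. For one-max search, we correct the formula for the optimal threshold.

**Risk measures** The entire proof of the main theorem consists of Lemma 1 and the few lines after Theorem 3. It holds for every density, whereas the model of [3] assumes a unimodal one. The same lemma gives both counterparts. For contract scheduling, it also removes the restriction that the relative prediction error is at most $1/3$.

Section 2 gives the definitions and the lemma, and Sections 3–5 treat the three problems in turn. The main theorem is proved in the text, and the other theorems in the appendix.

**Other related work** Lemma 1 is a standard fact about risk measures, which we prove in full. It follows from the quantile representation of CVaR [1, 13]; see also the survey [8] and the *tail events* of Wang and Zitikis [15]. Our contribution is to observe that it replaces all three case analyses. The closest earlier computation is that of Christianson et al. [4, Lemma 5], who use quantiles to evaluate the CVaR of ski rental with a random buying time and a fixed horizon. Here the two roles are reversed. Expected performance under distributional advice is studied in [2, 5, 6, 10].

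## 2 Decision-Theoretic Models

We use the model of [3]. An input $\sigma$ has a parameter $x=x_\sigma$, which is the subject of the prediction. The performance ratio is $A(\sigma)/\mathrm{OPT}(\sigma)$ for costs, and its reciprocal for profits. An algorithm is *$r$-robust* if this ratio never exceeds $r$.

### 2.1 Distance-Based Analysis

Let $\mathrm{pr}(A,x)$ be the worst ratio of $A$ over inputs with parameter $x$. The *ideal* performance $\mathrm{pr}(I_r,x)$ is its minimum over the $r$-robust algorithms. A prediction $y$ comes with a range $R_y=[\ell,u]$, possibly unbounded, and a weight $w:R_y\to[0,1]$ that is non-decreasing before $y$ and non-increasing after it. The maximum distance, in the form that [3] uses in its applications, is

$$d_{\max}(A)=\sup_{x\in R_y}\big(\mathrm{pr}(A,x)-\mathrm{pr}(I_r,x)\big)\,w(x).$$

### 2.2 Risk-Based Analysis

The prediction is now a probability density $\mu$ for $x$. Fix $\alpha\in[0,1)$. For a random cost $X$, define

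$$\mathrm{CVaR}_\alpha(X)=\inf_{t\in\mathbb R}\Big\{t+\frac{\mathbb E[(X-t)^+]}{1-\alpha}\Big\}. \tag{1}$$

The CVaR of a profit $X$ is minus the CVaR of the cost $-X$. By (1), both versions are non-decreasing in $X$.

The *$\alpha$-consistency* of $A$ is the supremum of $\mathrm{CVaR}_\alpha(A(\sigma))/\mathbb E[\mathrm{OPT}(\sigma)]$ over all input distributions with $x_\sigma\sim\mu$. For profits, the fraction is inverted. The goal is an $r$-robust algorithm of least $\alpha$-consistency.

**Lemma 1.** *Let $f$ be non-decreasing, and let $X=f(x)$ be integrable.*

*(a) If $X$ is a cost and $B=\{x\ge s\}$ has probability $1-\alpha$, then $\mathrm{CVaR}_\alpha(X)=\mathbb E[X\mid B]$.*

*(b) If $X$ is a profit, the same holds with $B=\{x\le s\}$.*

*Proof.* For every $t$,

$$(X-t)^+\ \ge\ (X-t)\,\mathbf 1_B .$$

Equality holds for $t=f(s)$, since $X\ge f(s)$ on $B$ and $X\le f(s)$ outside $B$. Take expectations, divide by $1-\alpha$, and add $t$. The left side becomes the expression minimized in (1), and the right side becomes $\mathbb E[X\mid B]$. This proves (a). For (b), apply (a) to $-X$, which is a non-decreasing function of $-x$. ∎

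The lemma allows $f$ to have jumps and $X$ to have atoms. Note that $B$ does not depend on $f$.

## 3 Ski Rental

Let $b\ge1$ be the buying cost and $x>0$ the horizon, so that $\mathrm{OPT}=\min\{x,b\}$. The algorithm $A_T$ buys at time $T$. It pays $A_T(x)=x$ if $x<T$, and $A_T(x)=T+b$ otherwise. Its worst ratio occurs at $x=T$ and equals $1+\max\{b/T,T/b\}$. For $r\ge2$, it is therefore $r$-robust exactly when $T\in[t_1,t_2]$, where $t_1=b/(r-1)$ and $t_2=b(r-1)$.

*Objective:* Find thresholds $T^*_{\max}$ and $T^*_{\mathrm{CVaR}}$ in $[t_1,t_2]$ that minimize the maximum distance and the $\alpha$-consistency, respectively.

### 3.1 Distance Measures

Write $d(T)=d_{\max}(A_T)$. On $K=R_y\cap[t_1,t_2]$, define

$$h(x)=w(x)\,\frac{\max\{b,\ x-t_1\}}{\min\{x,b\}} .$$

Informally, $h(x)$ is the weighted distance incurred by buying just as the season ends.

**Theorem 2** (Appendix A). *Suppose that $w$ is continuous, and that $K$ is the union of $k$ closed intervals on each of which $h$ is monotone. Choose one candidate from each interval $[a,a']$:*

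- *if $h$ is non-decreasing there, choose $a$;*
- *otherwise, choose the largest $T\in[a,a']$ with $d(T)\le h(T)$, or $a$ if there is none.*

*Then one of these candidates, $t_1$, or $t_2$ is optimal. Hence $T^*_{\max}$ is found with at most $k$ crossing-point computations and $k+2$ evaluations of $d$.*

The running time is linear in $k$ if, as in the algorithm of [3], evaluating $d$ and solving an equation in one variable count as single steps. Each crossing point can also be approximated by bisection.

Theorem 2 of [3] states a linear bound in the number of critical points of $w$, although its proof counts critical points of the weighted distance. The difference matters. In Appendix A.2, $w$ is strictly increasing and yet $d$ has arbitrarily many local minima.

### 3.2 Risk-Based Analysis

Let $q_T=\Pr[x\ge T]$. The following is the main theorem, namely Theorem 3 of [3].

**Theorem 3.** *Let $\mu$ be any density on $[0,\infty)$, and let $t^*\ge0$ satisfy $\int_0^{t^*}\mu(z)\,dz=\alpha$. Then*

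$$\mathrm{CVaR}_\alpha(A_T(x))=\min\left\{\frac{1}{1-\alpha}\Big(\int_{t^*}^{T}z\,\mu(z)\,dz+(T+b)\,q_T\Big),\ \ T+\frac{b\,q_T}{1-\alpha},\ \ T+b\right\}, \tag{2}$$

*where the integral is over the set $\{z:t^*\le z<T\}$. The optimal thresholds $T^*_{\mathrm{CVaR}}$ are the minimizers of (2) over $[t_1,t_2]$.*

*Proof.* Let $B=\{x\ge t^*\}$. The events $B$ and $\{x\ge T\}$ are nested, so

$$p:=\Pr[x\ge T\mid B]=\min\Big\{1,\ \frac{q_T}{1-\alpha}\Big\}.$$

Since $A_T$ is bounded and non-decreasing, Lemma 1 gives

$$\mathrm{CVaR}_\alpha(A_T(x))=J+(T+b)\,p,\qquad J:=\mathbb E[x\,\mathbf 1_{x<T}\mid B]=\frac1{1-\alpha}\int_{t^*}^{T}z\,\mu(z)\,dz .$$

This value is at most the first term of (2). As $0\le J\le T(1-p)$, it is also at most $T+bp$, which is the smaller of the other two terms. It equals the first term if $p=q_T/(1-\alpha)$, and the third if $p=1$. This proves (2).

Finally, the $\alpha$-consistency is (2) divided by $\mathbb E[\min\{x,b\}]$, which does not depend on $T$. ∎

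The proof shows that the middle term of (2) is redundant. It also explains the role of $\alpha$: a risk-averse skier discards the shortest $\alpha$-fraction of the horizons, and minimizes the expected cost on the rest. For $\alpha=0$ nothing is discarded. As $\alpha\to1$, the value tends to $T+b$ if $q_T>0$, and to the right endpoint of the support otherwise.

For $T<t^*$, the integral in (2) must be read as zero, a point left implicit in [3]. With a signed integral the formula would be false. For $b=T=1$, $\alpha=1/2$ and $\mu$ uniform on $[0,12]$, the first term would be $3/4$, while the CVaR is $2$.

## 4 One-Max Search

Prices lie in $[1,M]$, and $x_\sigma$ is the largest price in $\sigma$. The algorithm $A_T$ accepts the first price that is at least $T$, and earns $1$ if there is none. Let $f_T(x)=1$ for $x<T$, and $f_T(x)=T$ for $x\ge T$. Then

$$A_T(\sigma)\ge f_T(x_\sigma),\quad\text{with equality for }\sigma=(\min\{T,x\},\,x). \tag{3}$$

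Thus $\mathrm{pr}(A_T,x)=x/f_T(x)$, whose supremum is $\max\{T,M/T\}$. For $\sqrt M\le r\le M$, the $r$-robust thresholds form the interval $[t_1,t_2]$, where now $t_1=M/r$ and $t_2=r$. The prediction range is any $[\ell,u]\subseteq[1,M]$. In [3] it is written $[(1-\delta)y,(1+\delta)y]$.

*Objective:* Find the best threshold in $[t_1,t_2]$ under each of the two measures.

### 4.1 Distance Measures

**Theorem 4** (Appendix B). *For $w=1$, an optimal threshold is $T^*_{\max}=\min\{t_2,\max\{t_1,\ell,\tau\}\}$, where*

$$\tau=\begin{cases}\sqrt u, & u\le t_2,\\[4pt] \dfrac{t_2-u+\sqrt{(u-t_2)^2+4t_2^2u}}{2t_2}, & u>t_2.\end{cases}$$

The value $\tau$ balances the loss from selling too early against the loss from missing the sale. This balance equation is due to [3], but the formula in its Theorem 5 lacks the denominator $2t_2$ and the term $\ell$. Both are needed, as we see with $M=20$ and $r=10$:

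- On the range $[2,20]$, the printed formula gives $T=10$ with distance $9$, whereas $T=4$ has distance $3$.
- On the range $[8,9]$, it gives $T=3$ with distance $2$, whereas $T=8$ has distance $1/8$.

### 4.2 Risk-Based Analysis

Let $\mu$ be supported in $[\ell,u]$. For this problem, set $q_T=\Pr[x<T]$ and

$$\varphi(T)=\frac{T(1-\alpha-q_T)+q_T}{1-\alpha}.$$

**Theorem 5** (Appendix B). *The $\alpha$-consistency of $A_T$ equals $\mathbb E[x]/\max\{1,\varphi(T)\}$. Hence every maximizer of $\varphi$ on $[t_1,t_2]$ is optimal, and every optimal threshold satisfies*

$$T^*_{\mathrm{CVaR}}\in\operatorname*{arg\,max}_{T\in[t_1,t_2]}\ \max\{\varphi(T),\ \ell\}. \tag{4}$$

Relation (4) is Theorem 7 of [3]. Our statement also says how to break ties in (4), which cannot be done arbitrarily. If $t_1<t_2<\ell$, the objective in (4) is constant, but only $t_2$ is optimal.

## 5 Contract Scheduling

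For $\lambda\in[1,2)$, the schedule $X_\lambda$ runs contracts of lengths $\lambda2^i$, $i\in\mathbb Z$, and completes the $i$-th at time $\lambda2^{i+1}$. Its profit at interruption time $x$ is the longest completed length,

$$f_\lambda(x)=\lambda2^{\lfloor\log_2(x/\lambda)\rfloor-1}.$$

Since $\mathrm{OPT}=x$, all these schedules are $4$-robust. The $\alpha$-consistency is $\mathbb E[x]/\mathrm{CVaR}_\alpha(f_\lambda(x))$, so the best $\lambda$ is one that maximizes the CVaR.

**Theorem 6** (Appendix C). *Let $\mu$ be supported in $[\ell,u]\subset(0,\infty)$. Put $L=f_\lambda(\ell)$ and $q_j=\Pr[x<2^{j+2}L]$. Then*

$$\mathrm{CVaR}_\alpha(f_\lambda(x))=L+\sum_{j\ge0}2^jL\Big(1-\frac{q_j}{1-\alpha}\Big)^+ .$$

*If $u\le2\ell$, this equals $\max\big\{L,\ \frac{L}{1-\alpha}\big(2(1-\alpha)-q_0\big)\big\}$.*

For the range $[(1-\delta)y,(1+\delta)y]$, the condition $u\le2\ell$ means $\delta\le1/3$. The last sentence is therefore Theorem 10 of [3].

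## 6 Conclusion

In all three problems, optimizing CVaR amounts to optimizing an expectation under a truncated prediction. The same reduction applies to any family of deterministic algorithms whose outcomes are non-decreasing in the predicted quantity. It does not directly cover randomized algorithms or vector-valued predictions, where the worst outcomes need not form a common tail.

## References

[1] C. Acerbi and D. Tasche. On the coherence of expected shortfall. *Journal of Banking & Finance* 26(7), 2002.

[2] S. Angelopoulos, M. Bienkowski, C. Dürr and B. Simon. Contract scheduling with distributional and multiple advice. *IJCAI*, 2024.

[3] S. Angelopoulos, C. Dürr and G. Melidi. Decision-theoretic approaches for improved learning-augmented algorithms. *ICLR*, 2026. arXiv:2501.17701.

[4] N. Christianson, B. Sun, S. Low and A. Wierman. Risk-sensitive online algorithms. *COLT*, 2024. arXiv:2405.09859.

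[5] Q. Cui and M. Dinitz. Ski rental with distributional predictions of unknown quality. arXiv:2602.21104, 2026.

[6] I. Diakonikolas, V. Kontonis, C. Tzamos, A. Vakilian and N. Zarifis. Learning online algorithms with distributional advice. *ICML*, 2021.

[7] R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin. Optimal search and one-way trading online algorithms. *Algorithmica* 30, 2001.

[8] P. Embrechts and R. Wang. Seven proofs for the subadditivity of expected shortfall. *Dependence Modeling* 3(1), 2015.

[9] A. R. Karlin, M. S. Manasse, L. Rudolph and D. D. Sleator. Competitive snoopy caching. *Algorithmica* 3, 1988.

[10] J. Kim and C. Fan. Robust and consistent ski rental with distributional advice. arXiv:2603.29233, 2026.

[11] T. Lykouris and S. Vassilvitskii. Competitive caching with machine learned advice. *Journal of the ACM* 68(4), 2021.

[12] M. Purohit, Z. Svitkina and R. Kumar. Improving online algorithms via ML predictions. *NeurIPS*, 2018.

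[13] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking & Finance* 26(7), 2002.

[14] S. J. Russell and S. Zilberstein. Composing real-time systems. *IJCAI*, 1991.

[15] R. Wang and R. Zitikis. An axiomatic foundation for the expected shortfall. *Management Science* 67(3), 2021.

# Appendix

## A Details from Section 3

### A.1 Omitted proofs

*Proof of Theorem 2.* Let $I(x)=\min_{T\in[t_1,t_2]}A_T(x)$ be the ideal cost. Then $d(T)=\sup_{x\in R_y}D(T,x)$, where

$$D(T,x)=w(x)\,\frac{A_T(x)-I(x)}{\min\{x,b\}}.$$

For $x<t_2$ we have $I(x)=\min\{x,t_1+b\}$, attained by $T=t_2$ or $T=t_1$. Hence $h(x)=D(x,x)\le d(x)$ for all $x\in K$ with $x<t_2$.

Take $S\le T$ in $K$. For $x\notin[S,T)$ we have $A_S(x)\le A_T(x)$, and for $x\in[S,T)$ we have $A_S(x)\le A_x(x)$. This gives the exchange inequality

$$d(S)\le\max\Big\{d(T),\ \max_{[S,T]}h\Big\}. \tag{5}$$

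We show that no $T\in[t_1,t_2)$ beats all the listed thresholds. If $T<\ell$, then $t_1$ costs no more than $T$ throughout $R_y$. If $T>u$, then $t_2$ costs the same as $T$. Otherwise, $T$ lies in one of the intervals $[a,a']$. If $h$ is non-decreasing there, (5) gives $d(a)\le\max\{d(T),h(T)\}=d(T)$.

Suppose instead that $h$ is non-increasing there, and let $G=\{S\in[a,a']:d(S)\le h(S)\}$. By (5), $G$ is an initial segment of $[a,a']$, which justifies bisection. Also by (5),

$$h(S)<d(S)\le d(T)\qquad\text{for all }S\in[a,T]\setminus G. \tag{6}$$

If $G$ is empty, (6) gives $d(a)\le d(T)$. Otherwise, let $\theta=\sup G$. Each $D(\cdot,x)$ is left-continuous and $h$ is continuous, so $\theta\in G$, and $\theta$ is the chosen candidate. If $T\le\theta$, then $d(\theta)\le h(\theta)\le h(T)\le d(T)$. If $T>\theta$, letting $S\downarrow\theta$ in (6) gives $d(\theta)\le h(\theta)\le d(T)$. ∎

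### A.2 Critical points of the weight do not suffice

Take $b=1$, $r=3$, $y=2$ and $R_y=[t_1,t_2]=[\frac12,2]$. Let $v:R_y\to[\frac12,1]$ be smooth, with $|v'|<\frac12$ everywhere and $v'>0$ on $[1,2]$. Put $w(x)=\min\{x,1\}\,v(x)$. This weight has positive derivative everywhere except at its corner $x=1$.

Let $T\le1$. Then $D(T,x)$ is zero for $x<T$. On $[T,\frac32]$ it equals $(T+1-x)v(x)$, which decreases in $x$. Beyond $\frac32$ it equals $(T-\frac12)v(x)\le\frac12$. Hence $d(T)=v(T)$. For $T>1$, we have $d(T)\ge D(T,T)\ge v(T)>v(1)$, and $d(T)$ depends only on $v$ restricted to $[1,2]$.

Finding $T^*_{\max}$ therefore means minimizing $v$ on $[\frac12,1]$, where it may have any number of local minima. Finitely many evaluations of $w$, $w'$ and $d$ cannot always do this, since a small dip can be hidden between the sampled points on a flat part of $v$.

## B Details from Section 4

*Proof of Theorem 4.* The ideal ratio is $x$ for $x<t_1$, and $\max\{1,x/t_2\}$ otherwise. The distance of $A_T$ at $x$ is therefore

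$$0\ \ \text{if }x<t_1,\qquad x-1\ \ \text{if }t_1\le x<T,\qquad \frac xT-\max\Big\{1,\frac x{t_2}\Big\}\ \ \text{if }x\ge T.$$

The last expression is non-decreasing in $x$, because $T\le t_2$. If $u<t_1$, every threshold has distance zero, so assume $u\ge t_1$. Put $m=\max\{t_1,\ell\}$ and $g(T)=u/T-\max\{1,u/t_2\}$. For robust $T\le u$ we obtain

$$d_{\max}(A_T)=\begin{cases}g(T),&T\le m,\\ \max\{g(T),\,T-1\},&T>m.\end{cases}$$

A robust threshold $T>u$ has distance $u-1$, so it is no better than $u$.

The function $g$ is decreasing and vanishes at $\min\{u,t_2\}$. Hence $g(T)=T-1$ has a unique positive solution, which is at most $\min\{u,t_2\}$. Solving the quadratic shows that this solution is $\tau$.

If $\tau>m$, then $\tau$ is optimal, since lowering the threshold raises $g(T)$ and increasing it raises $T-1$. If $\tau\le m$, the distance decreases up to $m$, and every $T\in(m,u]$ has distance at least $T-1>m-1\ge g(m)$. In that case $\min\{m,t_2\}$ is optimal. ∎

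*Proof of Theorem 5.* Every admissible input distribution has $\mathbb E[\mathrm{OPT}]=\mathbb E[x]$. By (3) and the monotonicity of CVaR, the least CVaR of the profit is that of $f_T(x)$. Let $B=\{x\le s\}$ have probability $1-\alpha$. The events $B$ and $\{x<T\}$ are nested, so Lemma 1 gives

$$\mathrm{CVaR}_\alpha(f_T(x))=T-(T-1)\min\Big\{1,\frac{q_T}{1-\alpha}\Big\}=\max\{1,\varphi(T)\}.$$

This is a non-decreasing function of $\varphi(T)$. In turn, $\max\{\varphi(T),\ell\}$ is a non-decreasing function of it, because $\ell\ge1$. Both claims about maximizers follow. ∎

## C Details from Section 5

*Proof of Theorem 6.* We have $2L\le\ell<4L$, and for $x\ge\ell$,

$$f_\lambda(x)=L+\sum_{j\ge0}2^jL\,\mathbf 1_{x\ge2^{j+2}L}.$$

Let $B=\{x\le s\}$ have probability $1-\alpha$. Given $B$, the $j$-th indicator has expectation $(1-q_j/(1-\alpha))^+$, and Lemma 1 yields the formula. If $u\le2\ell$, then $u<8L$. Hence $q_j=1$ for all $j\ge1$, and only the term $j=0$ remains in the sum. ∎
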